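# Logarithmic Additive Approximation for Minimum Degree Steiner k-Edge-Connected Subgraphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded degree Steiner network has $r_{uv}$ edge-disjoint paths between each pair $u,v$ and at most $B_v$ edges at each vertex $v$. Lau and Singh showed how to meet the degree bounds within an additive error of $O(r_{max})$, where $r_{max}$ is the largest requirement. They also gave an integrality gap of the same order. We show that high connectivity alone does not force such an error. Let $t$ be the number of terminals. Whenever the natural linear programming relaxation is feasible, we obtain the following in deterministic polynomial time, with no loss in connectivity.

- If every two terminals require $k$ edge-disjoint paths and there are no costs, the additive error is $O(\log t)$, for every $k$.
- For arbitrary requirements and no costs, the additive error is $O(\frac{r_{max}}{r_{min}}\log t+h)$. Here $r_{min}$ is the smallest positive requirement, and $h$ is the number of components of the demand graph. The integrality gap can be linear in each of $r_{max}/r_{min}$ and $h$.
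- With costs, for any $0<\epsilon\le\frac12$, the cost is at most $\frac3\epsilon$ times the optimum, and each degree is at most $B_v/(1-\epsilon)$ plus the same additive term.

We show that iterative relaxation can stall only when the solution contains many copies of one half-integral configuration. A new rounding step resolves a constant fraction of these copies at once.

## 1. INTRODUCTION

Let $G=(V,E)$ be an undirected graph with edge costs $c_e\ge0$, integer requirements $r_{uv}\ge 0$ and degree bounds $B_v$. Parallel edges are allowed, and each edge may be used once. A *Steiner network* is a subgraph with $r_{uv}$ edge-disjoint paths between every pair $u,v$. A *terminal* is a vertex with some positive requirement, and $t\ge2$ is the number of terminals. If every two terminals require $k$ paths, we speak of a *Steiner $k$-edge-connected subgraph*.

Meeting the degree bounds exactly is NP-hard, so one asks how small an additive error is possible. Lau and Singh [10] achieved $6r_{max}+3$, and Lau and Zhou [11] achieved $3r_{max}$, both at twice the optimal cost. These guarantees are strong for small requirements. But a terminal with requirement $k$ may need degree only $k$, and at that scale an error of $O(k)$ is a constant factor.

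An integrality gap of $\Omega(r_{max})$ in [10] suggests that this loss is inherent. That example, however, combines one large requirement with many unit requirements. Our first result shows that uniform requirements behave very differently. Throughout, (LP) is the relaxation in Section 2.1. It is feasible whenever some Steiner network obeys the degree bounds.

**THEOREM 1.1.** *There is a deterministic polynomial time algorithm that, for every $k$ and whenever (LP) is feasible, finds a Steiner $k$-edge-connected subgraph in which each vertex $v$ has degree at most $B_v+O(\log t)$. The hidden constant is absolute. No bound on the cost is claimed.*

Trying each common bound $B$ approximates the smallest possible maximum degree within an additive $O(\log t)$. There is also a structural consequence. If the terminals are $qk$-edge-connected in $G$, then they are $k$-edge-connected in a subgraph with degrees at most $\deg_G(v)/q+O(\log t)$.

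For general requirements, choose an integer $\kappa$ with $1\le\kappa\le r_{max}$. Join two terminals if their requirement is at least $\kappa$, and call the components of this graph *groups*. Let $h$ be the number of groups, and put $\rho=r_{max}/\kappa$.

**THEOREM 1.2.** *There is a deterministic polynomial time algorithm that, given $\kappa$, a rational $\epsilon\in[0,\frac12]$ and an instance for which (LP) is feasible, finds a Steiner network $H$ with*
$$\deg_H(v)\le \frac{B_v}{1-\epsilon}+O(\rho\log t+h)\qquad\text{for all }v\in V.$$
*The hidden constant is absolute. If $\epsilon>0$, the cost of $H$ is at most $3/\epsilon$ times the optimum of (LP).*

Theorem 1.1 is the case $\epsilon=0$, $\kappa=k$, $h=1$. The abstract uses $\kappa=r_{min}$. The additive term improves on $O(r_{max})$ when $\kappa\gg\log t$ and $h\ll r_{max}$. Examples at the end of Section 3 show that, relative to (LP), the linear dependence on each of $\rho$ and $h$ is necessary. Unlike [10, 11], we do not obtain constant cost and a purely additive error simultaneously.

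### 1.1 Techniques

We start from iterative rounding and relaxation [7, 9, 10]. When the usual steps stall, a token count shows that almost all fractional edges at constrained vertices belong to *forks*. A fork is a tight set with just two fractional edges, each of value $\frac12$, that lies between two nested tight cuts. The gap example of [10] consists of forks.

Rounding a fork changes the cuts around it. To limit this effect, we pair the forks and move the two members of each pair in opposite directions. High connectivity between terminals lets us choose pairs so that a cut of value at most $r_{max}$ separates only $O(\rho)$ of them. Such a cut then falls short of its requirement by only $O(\rho)$.

To cover the shortfall, each constrained vertex spreads a *reserve* of $O(\rho)$ over its edges. Cuts that receive enough reserve cannot become tight. The other cuts remain as explicit constraints, and our main estimate shows that the tight ones have small rank. Many edges therefore reach value one, and $O(\log t)$ rounds suffice. This progress by constant fractions follows the pattern of Beck's partial coloring method [3].

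### 1.2 Related Work

Fürer and Raghavachari [5] obtained additive error one for Steiner trees without costs. Jain [7] introduced iterative rounding for Steiner networks. Lau, Naor, Salavatipour and Singh [9] extended it to obtain degrees $2B_v+3$ at twice the optimal cost, and Louis and Vishnoi [12] improved this to $2B_v+2$. The closest results to ours are the additive bounds of [10, 11].

Our two rounding thresholds, and the resulting tradeoff between cost and degree, follow the work of Bansal, Khandekar and Nagarajan [1] on directed graphs. Our pairing uses the sparsifiers of [2]. It adapts the observation, usually credited to Goemans, that these yield thin forests of linear size.

Hershkowitz, Klein and Zenklusen [6] and Kumar and Swamy [8] round $k$-edge-connected *spanning* subgraphs at no extra cost by giving up a constant amount of connectivity. The algorithm of [8] also has constant additive degree error. We retain the full connectivity and allow non-terminal vertices.

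## 2. BOUNDED DEGREE STEINER NETWORK

### 2.1 Background

Let $\delta(S)$ be the set of edges with exactly one endpoint in $S$, and write $x(F)=\sum_{e\in F}x_e$. Put $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$, with $f(\emptyset)=f(V)=0$. The relaxation is
$$
\begin{array}{lll}
\text{(LP)}\quad\text{minimize} & \sum_e c_ex_e\\
\phantom{\text{(LP)}}\quad\text{subject to} & x(\delta(S))\ge f(S) & \forall S\subseteq V\\
& x(\delta(v))\le B_v & \forall v\in V\\
& 0\le x_e\le1 & \forall e\in E.
\end{array}
$$

A set $X$ *splits* $S$ if both $S\cap X$ and $S\setminus X$ are nonempty. For edge weights $w\ge0$, define the slack $\sigma_w(X)=w(\delta(X))-f(X)$. A set of slack zero is *tight*.

The function $f$ is weakly supermodular [7]. This means that for any $X,S$, one of the choices
$$(X_1,X_2)=(X\cap S,\ X\cup S)\quad\text{or}\quad(X_1,X_2)=(S\setminus X,\ X\setminus S)$$
satisfies $f(X)+f(S)\le f(X_1)+f(X_2)$. Cut functions satisfy the reverse inequality for both choices. Hence there is a choice, independent of $w$, for which
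$$\sigma_w(X)+\sigma_w(S)\ge\sigma_w(X_1)+\sigma_w(X_2)\qquad\text{for all }w\ge0.\tag{1}$$
We call this *uncrossing $X$ with $S$*. In both cases $X_1\subseteq S$, while $X_2$ does not split $S$ and agrees with $X$ outside $S$.

A family is *laminar* if any two members are nested or disjoint. A laminar family on $n$ elements has at most $2n$ nonempty members. We use the standard uncrossing lemma.

**LEMMA 2.1** ([7]). *Let $f$ be weakly supermodular, and let $w\ge0$ satisfy $w(\delta(S))\ge f(S)$ for all $S$. Restrict the incidence vectors of cuts to the edges of positive weight. Then the vectors of all tight sets are spanned by those of a laminar family of tight sets.*

The lemma also applies after contracting disjoint vertex sets, since this preserves weak supermodularity.

### 2.2 Iterative Algorithm

We have not optimized the constants. Put
$$\alpha=288,\qquad L=48000\,\alpha\rho,\qquad N=\lceil1+500\ln(4t)\rceil,\qquad\Lambda=2000(L+2h)+5LN.$$

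The algorithm gradually *fixes* edges to 0 or 1. It maintains a set $W$ of constrained vertices, bounds $B'_v$ and a number $M$. An unfixed edge is *bound* if it has an endpoint in $W$, and *free* otherwise. The *current program* is (LP) with three changes:

- fixed edges keep their values;
- the degree constraints are $x(\delta(v))\le B'_v$, for $v\in W$ only;
- the bound edges have total value at most $M$.

> **Bounded Degree Steiner Network**
>
> 1. Set $W\leftarrow V$, $B'\leftarrow B$ and $M\leftarrow|E|$. No edge is fixed.
> 2. Repeat Step (a), followed by the first applicable step among (b), (c), (d).
>
>    (a) *Solving.* Find a basic optimal solution $x$ of the current program, and fix its integral edges. If all edges are fixed, return those fixed to 1.
>
>    (b) *Dropping a constraint.* If some $v\in W$ has at most $\Lambda$ unfixed edges, remove $v$ from $W$.
>
>    (c) *Picking an edge.* If some free edge has $x_e\ge\epsilon/2$, or some bound edge has $x_e\ge1-\epsilon$, fix it to 1. Add $\epsilon$ to $B'$ at both endpoints.
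>
>    (d) *Shifting.* Compute $z$ as in Lemma 2.2, and fix to 1 the edges with $z_e=1$. Add $L$ to $B'_v$ for each $v\in W$. Set $M\leftarrow\frac{499}{500}\min\{M,4t\}$.

**Figure 1: The iterative algorithm.**

The analysis rests on the following lemma.

**LEMMA 2.2.** *Suppose Step 2d is reached with solution $x$ and $m$ bound edges. Then $m\le4t$, and the bound edges have total value at least 1. Moreover, in polynomial time one can find $z\in[0,1]^E$, differing from $x$ only on bound edges, such that:*

1. *$z(\delta(S))\ge f(S)$ for all $S\subseteq V$.*
2. *$z(\delta(v))\le x(\delta(v))+L$ for all $v\in W$, and $z(E)\le x(E)+m/1000$.*
3. *At least $3m/1000$ bound edges have $z_e=1$.*
4. *$c\cdot z-c\cdot x\le\frac{2L}{\Lambda}\sum_{e\text{ unfixed}}c_ex_e$.*

PROOF OF THEOREM 1.2. Steps 2a to 2c keep the current program feasible. In Step 2d, let $\mu$ be the total value of the bound edges, so that $\mu\le\min\{M,m,4t\}$. The bound edges that remain unfixed have total $z$-value at most
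$$\mu+\frac m{1000}-\frac{3m}{1000}\le\frac{499}{500}\mu.$$
Thus $z$ is feasible for the new program.

Every iteration fixes an edge or removes a vertex from $W$. The programs can be solved using minimum cuts for separation, so the running time is polynomial. The output is an integral feasible solution, and hence a Steiner network.

After $j\ge1$ executions of Step 2d we have $M\le4t(499/500)^j$. Another execution requires $M\ge\mu\ge1$. Hence Step 2d is executed at most $N$ times.

Consider a vertex $v$ when it leaves $W$, or at the end if it never leaves. At most $B'_v\le B_v+LN+\epsilon\deg_H(v)$ of its edges have been fixed to 1, and at most $\Lambda$ more are added later. Therefore
$$(1-\epsilon)\deg_H(v)\le B_v+LN+\Lambda,$$
which gives the degree guarantee.

For the cost, let $\Psi$ be $\epsilon/2$ times the cost of the edges fixed to 1, plus the optimal cost of the unfixed edges in the current program. Initially $\Psi$ is the optimum of (LP). Steps 2a to 2c do not increase it, since every edge fixed to 1 has value at least $\epsilon/2$. Step 2d multiplies it by at most $1+2L/\Lambda$. The total factor is at most $e^{2LN/\Lambda}\le e^{0.4}<\frac32$, and the cost guarantee follows. $\square$

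It remains to prove Lemma 2.2.

### 2.3 A Counting Argument

Fix the solution $x$ at Step 2d. Let $E'$ be its set of fractional edges, let $d(v)$ be the number of these edges at $v$, and put $n=|W|$. Every bound edge has $x_e<1-\epsilon$, and every free edge has $x_e<\epsilon/2\le\frac14$. Also, $d(v)>\Lambda$ for every $v\in W$.

Write $\chi(S)$ for the incidence vector of $\delta(S)\cap E'$. Since $x$ is basic, Lemma 2.1 gives a laminar family $\mathcal L$ of tight sets with linearly independent vectors $\chi(S)$ and
$$|E'|\le|\mathcal L|+n+1.$$
The last term accounts for the constraint involving $M$, and can be omitted if $W=\emptyset$. For $S\in\mathcal L$, the value $\chi(S)\cdot x$ is an integer.

View $\mathcal L$ as a forest under inclusion. A set *owns* a vertex if it is the smallest member containing that vertex. A set is *special* if it owns a vertex of $W$.

**Forks:** A leaf $D$ of $\mathcal L$ is a *fork* if the following hold.

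1. $D\cap W=\emptyset$. Exactly two fractional edges have an endpoint in $D$, and both are bound and have value $\frac12$.
2. There are sets $S_0\subset S$ in $\mathcal L$ with $S_0\cap W=S\cap W$ and $D\subseteq S\setminus S_0$. One of the two edges, the *inner* edge, goes to $S_0$. The other, the *outer* edge, goes to $V\setminus S$.

**LEMMA 2.3.** *We have $n\ge1$, and the number $g$ of forks satisfies $m\le2g+56n$.*

PROOF. **Token assignment scheme:** Every fractional edge has two tokens. A free edge gives one to the owner of each endpoint. A bound edge with an endpoint outside $W$ gives both to the owner of that endpoint. Tokens with no recipient are *spare*.

Suppose $S$ has $j$ children, receives tokens from $\beta$ bound edges, and receives $\varphi$ tokens from free edges. Define its *excess* by
$$\mathrm{ex}(S)=\begin{cases}2\beta+\varphi+2j&\text{if $S$ is special,}\\2\beta+\varphi+2j-4&\text{otherwise.}\end{cases}$$
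The numbers $j$ sum to $|\mathcal L|$ minus the number of roots, and there are at most $n$ special sets. Thus
$$\#\text{spare}+2\cdot\#\text{roots}+\sum_S\mathrm{ex}(S)\le2|E'|-2|\mathcal L|+4n.\tag{2}$$

Call a non-special leaf *short* if $\beta=2$ and $\varphi=0$. Its excess is zero. We claim that every other set has $\mathrm{ex}(S)\ge\beta/2$. This is immediate if $S$ is special or $j\ge2$. Two cases remain.

- *$S$ has one child $C$.* The vector $\chi(S)-\chi(C)$ is nonzero, has entries in $\{0,\pm1\}$, and has integral $x$-value. Its support therefore contains at least two edges, each with an endpoint owned by $S$. So $\beta+\varphi\ge2$ and $\mathrm{ex}(S)\ge\beta$.
- *$S$ is a leaf.* Here $\chi(S)\cdot x\ge1$. If $\beta=0$, then $\varphi\ge5$. If $\beta=1$, the free edges in $\delta(S)$ have total value more than $\epsilon$, so $\varphi\ge3$. If $\beta=2$, then $\varphi\ge1$ because $S$ is not short. In these cases the excess is at least 1. If $\beta\ge3$, it is at least $2\beta-4\ge\beta/2$.

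All terms on the left of (2) are therefore nonnegative. Since $E'\ne\emptyset$, there is a root or a spare token, so the left side is positive. If $n=0$, the right side is at most zero. Hence $n\ge1$, and the right side is at most $6n+2\le8n$. It follows that at most $16n$ bound edges are not incident to short leaves.

A set with positive excess has at most $\frac52\mathrm{ex}(S)$ children. By (2), all but at most $20n$ short leaves thus have a parent of excess zero. Let $D$ be a short leaf with such a parent $S$. Then $S$ is not special, and there are two possibilities.

- *$j=1$, $\beta=0$ and $\varphi=2$.* Then $S\cap W=\emptyset$, so both fractional edges of $D$ leave $S$. The vector $\chi(S)-\chi(D)$ is the incidence vector of at most two free edges. Its value cannot be a positive integer, a contradiction.
- *$j=2$ and $\beta=\varphi=0$.* Let $S_0$ be the other child. If neither fractional edge of $D$ goes to $S_0$, then $\chi(S)=\chi(S_0)+\chi(D)$. If both do, then $\chi(S)=\chi(S_0)-\chi(D)$. By independence, exactly one edge $e$ goes to $S_0$, and the other leaves $S$. Now $2x_e=(\chi(S_0)+\chi(D)-\chi(S))\cdot x$ is an integer. So both edges have value $\frac12$, and $D$ is a fork.

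We conclude that $m\le16n+2(g+20n)$. $\square$

Since $\Lambda n<\sum_{v\in W}d(v)\le2m$, we have
$$(L+2h)\,n<m/1000.\tag{3}$$
Lemma 2.3 then gives $0<m\le4g$. Forks are disjoint, and each contains a terminal because $f(D)=x(\delta(D))\ge1$. Hence $1\le g\le t$. This proves the first two assertions of Lemma 2.2.

## 3. THE SHIFTING STEP

### 3.1 Pairing the Forks

Classify the members of $\mathcal L$ that meet $W$ by their intersection with $W$. There are at most $2n$ classes, and each is a chain. For a chain with smallest member $A$ and largest member $A'$, call $A'\setminus A$ its *region*. Let $\mathcal K$ consist of all these sets $A$ and $A'$, so that $|\mathcal K|\le4n$.

A region contains no vertex of $W$. Each fork lies in a region $A'\setminus A$, with its inner edge going to $A$ and its outer edge going to $V\setminus A'$.

Suppose a member $S$ of another chain lies in $A'$. It meets $A$, and it cannot contain $A$ without belonging to the same chain. Thus $S\subseteq A$. Consequently the regions are pairwise disjoint, and no member of $\mathcal K$ splits a region.

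Choose a terminal $\tau_i$ in each fork $D_i$. Given a collection of pairs of forks, let $\pi(X)$ count the pairs $\{i,j\}$ for which $X$ separates $\tau_i$ from $\tau_j$. Let $E_0$ be the set of all edges of $G$ with no endpoint in $W$.

We use two known theorems.

- **Path packing** (Lovász [13], Cherkassky [4]). In a graph with rational capacities, a *$T$-path* joins two distinct vertices of a set $T$ and has no internal vertex in $T$. The maximum value of a fractional packing of $T$-paths is $\frac12\sum_{u\in T}\lambda(u)$, where $\lambda(u)$ is the minimum capacity of a cut separating $u$ from $T-u$. An optimal packing can be found by linear programming.
- **Sparsification** (Batson, Spielman and Srivastava [2], with $d=9$). Given a weighted graph on $\ell$ vertices, one can find in deterministic polynomial time a reweighted subgraph with at most $9\ell$ edges in which every cut has between one and four times its original weight.

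**LEMMA 3.1.** *In polynomial time one can find at least $m/200$ disjoint pairs of forks, each pair lying in a single region, such that*
$$\pi(X)\le\frac\alpha\kappa\,x(\delta(X)\cap E_0)\qquad\text{for all }X\subseteq V.$$

PROOF. Consider a region $Z=A'\setminus A$. Discard each fork whose chosen terminal is the only chosen terminal of its group in $Z$. This discards at most $h$ forks. Suppose $\ell$ remain. If $\ell<4\rho$, form no pairs in $Z$.

Otherwise, give $G$ the capacities $x$ and contract $V\setminus Z$ to a vertex $o$. For each remaining fork, attach a new vertex $p_i$ to $\tau_i$ by an edge of capacity $\kappa$. Let $T$ consist of $o$ and these new vertices.

A cut separating two terminals of one group has capacity at least $\kappa$, so $\lambda(p_i)=\kappa$. Also,
$$\lambda(o)\le x(\delta(A))+x(\delta(A'))\le2r_{max}.$$
In an optimal packing, the paths that avoid $o$ therefore have total value at least
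$$\frac{\ell\kappa+\lambda(o)}2-\lambda(o)\ge\frac{\ell\kappa}4.$$

Define a graph $J$ on the $\ell$ forks. The weight of $ij$ is the value packed between $p_i$ and $p_j$, divided by $\kappa$. The weighted degrees of $J$ are at most 1, and its total weight is at least $\ell/4$. Let $E[Z]$ be the set of edges with both ends in $Z$. The cut induced in $J$ by any $X\subseteq V$ has weight at most $x(\delta(X)\cap E[Z])/\kappa$.

Sparsify $J$ to obtain $J'$. Its weighted degrees are at most 4, and its total weight is at least $\ell/4$. The edges of weight below $1/72$ carry at most $\ell/8$ in total. Take a maximal matching among the other edges. Its endpoints cover edges of total weight at least $\ell/8$, so it has at least $\ell/64$ edges. These are our pairs in $Z$.

The number of these pairs separated by $X$ is at most $72\cdot4\cdot x(\delta(X)\cap E[Z])/\kappa$. The sets $E[Z]$ are disjoint subsets of $E_0$, so summing over regions gives the bound on $\pi(X)$. By Lemma 2.3 and (3), the number of pairs is at least
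$$\frac{g-2n(h+4\rho)}{64}\ge\frac{m/2-(36\rho+2h)n}{64}\ge\frac m{200}.\qquad\square$$

### 3.2 The Shifting Polytope

From now on, "fork" means a paired fork. The two fractional edges of $D_i$ end at distinct vertices $v_i,w_i\in W$. Name them so that $d(v_i)\le d(w_i)$, and let $e_i$ and $e'_i$ be the edges at $v_i$ and $w_i$ respectively. The *reserve* of the fork is
$$\eta_i=\frac L{d(v_i)}<\frac L\Lambda.$$

Introduce a variable $s_i$ for each fork. Define $y$ and $z$ to agree with $x$, except that
$$y_{e_i}=\tfrac12+s_i,\qquad z_{e_i}=\tfrac12+s_i+\eta_i,\qquad y_{e'_i}=z_{e'_i}=\tfrac12-s_i.$$
We require the two inner edges of each pair $\{i,j\}$ to have total $y$-value 1. The same then holds for the outer edges. This requirement reads $s_j=s_i$ or $s_j=-s_i$, and leaves one variable per pair.

Call $X$ *coarse* if it splits no region, and *tame* if it splits no fork. For tame $X$, say that $X$ *isolates* $i$ if $v_i$ is on one side of the cut while $D_i$ and $w_i$ are on the other. Let $\eta(X)$ be the sum of $\eta_i$ over the forks that $X$ isolates.

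Let $Q$ be the following polytope in the pair variables.
$$
\begin{array}{lll}
\text{(Q1)}&-\frac12\le s_i\le\frac12-\eta_i&\text{for every fork }i\\
\text{(Q2)}&c\cdot y=c\cdot x,\quad y(\delta(v))=x(\delta(v)),\quad y(\delta(S))=f(S)&\text{for }v\in W,\ S\in\mathcal K\\
\text{(Q3)}&y(\delta(X))\ge f(X)&\text{for coarse }X\\
\text{(Q4)}&y(\delta(X))+\eta(X)\ge f(X)&\text{for tame }X
\end{array}
$$
It contains $s=0$. By (Q1), both $y$ and $z$ lie in $[0,1]^E$.

The left side of (Q4) is a cut function. To see this, form a graph $\widehat G$ by contracting each fork, starting from the weights $y$. For each $i$, add $\eta_i/2$ to the weight of $e_i$, subtract $\eta_i/2$ from that of $e'_i$, and insert an edge $v_iw_i$ of weight $\eta_i/2$. These changes add $\eta_i$ to cuts that isolate $i$, and zero to all others. Under (Q1), all three edges have positive weight.

Thus (Q4) can be separated by minimum cuts in $\widehat G$, and (Q3) by minimum cuts after contracting the regions. A vertex of $Q$ can therefore be found in polynomial time.

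**CLAIM 3.2.** *At every point of $Q$, we have $z(\delta(X))\ge f(X)$ for all $X\subseteq V$.*

PROOF. Uncross $X$ with each fork in turn, keeping the set $X_2$ each time. Since forks are disjoint, the result is a tame set $X^*$.

Obtain $w$ from $z$ as follows. If $X^*$ isolates $i$, subtract $\eta_i$ on $e'_i$. Otherwise subtract it on $e_i$. Then $0\le w\le z$, the two edges of each fork have total weight 1, and
$$w(\delta(X^*))=y(\delta(X^*))+\eta(X^*)\ge f(X^*).$$

Each fork $D_i$ is tight for $w$. Moreover, every $Y\subseteq D_i$ has $\sigma_w(Y)\ge0$. Indeed, if $\delta(Y)$ contains both or neither of $e_i,e'_i$, its value is the same as under $x$. If it contains exactly one, then $x(\delta(Y))$ is an integer plus $\frac12$, so the integral edges alone meet the integer requirement $f(Y)$.

By (1), none of the uncrossing steps increases the $w$-slack. Hence $\sigma_z(X)\ge\sigma_w(X)\ge\sigma_w(X^*)\ge0$. $\square$

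The next claim explains the role of (Q2) and (Q3). Even without the reserve, a cut can fall short only by the number of pairs it separates.

**CLAIM 3.3.** *At every point of $Q$, every tame set $X$ satisfies $\sigma_y(X)\ge-\pi(X)$.*

PROOF. Say that $X$ *crosses* $S$ if it splits both $S$ and $V\setminus S$. We use induction on the number of members of $\mathcal K$ crossed by $X$.

**Base case:** $X$ crosses no member of $\mathcal K$. If $X$ is coarse, apply (Q3). Otherwise $X$ splits a region $Z=A'\setminus A$. Since it crosses neither $A$ nor $A'$, it splits neither $A$ nor $V\setminus A'$.

We compare $y(\delta(X))$ with $x(\delta(X))$. An edge of $\delta(X)$ whose value has changed either joins $A$ to $V\setminus A'$ or belongs to a fork in $Z$.

The edges from $A$ to $Z$ have unchanged total value, because the forks of $Z$ are paired with each other. By (Q2), the same holds for the edges from $A$ to $V\setminus A'$. Either all or none of the latter cross $X$, so they contribute no change.

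If a pair in $Z$ is not separated by $X$, then both or neither of its inner edges cross $X$, and likewise for its outer edges. It contributes no change. Each fork of a separated pair changes the cut by at most $\frac12$. Therefore
$$y(\delta(X))\ge x(\delta(X))-\pi(X)\ge f(X)-\pi(X).$$

**Induction step:** $X$ crosses some $S\in\mathcal K$. Uncross them to obtain tame sets $X_1,X_2$, neither of which crosses $S$.

Suppose $X$ does not cross $K\in\mathcal K$, and let $K^\circ\in\{K,V\setminus K\}$ be a side that $X$ does not split. Then $K^\circ$ contains neither $S$ nor $V\setminus S$. By laminarity, it is contained in one of them. Hence neither $X_1$ nor $X_2$ splits $K^\circ$. Both sets therefore cross fewer members of $\mathcal K$ than $X$ does.

Each pair lies entirely inside or entirely outside $S$, so $\pi(X_1)+\pi(X_2)=\pi(X)$. Since $\sigma_y(S)=0$, inequality (1) and the induction hypothesis complete the proof. $\square$

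**CLAIM 3.4.** *If (Q4) is tight for $X$ at a point of $Q$, then $\eta(X)\le\alpha\rho$.*

PROOF. Tightness gives $\eta(X)=-\sigma_y(X)$ and $y(\delta(X))\le r_{max}$. The vectors $x$ and $y$ agree on $E_0$. By Claim 3.3 and Lemma 3.1,
$$\eta(X)\le\pi(X)\le\frac\alpha\kappa\,y(\delta(X))\le\alpha\rho.\qquad\square$$

### 3.3 A Rank Argument

Fix a vertex of $Q$. For tame $X$, the coefficient of $s_i$ in $y(\delta(X))$ is
$$a_i(X)=\mathbf 1[e_i\in\delta(X)]-\mathbf 1[e'_i\in\delta(X)].$$
It is zero unless $X$ separates $v_i$ from $w_i$. We bound ranks in the variables $s_i$. Substituting the pair variables cannot increase them.

**CLAIM 3.5.** *The tight constraints of type (Q4) have rank at most $m/1000$.*

PROOF. Apply Lemma 2.1 in $\widehat G$, where all edges $e_i,e'_i$ have positive weight. It suffices to bound the rank of the matrix $(a_i(X))$, where $X$ ranges over a laminar family $\mathcal N$ of sets tight for (Q4).

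Put fork $i$ in *class $j$* if $2^j\le d(v_i)<2^{j+1}$. We bound the rank of each nonempty class of columns separately. Let $W_j=\{v\in W:d(v)\ge2^j\}$. For a fork in class $j$, both $v_i$ and $w_i$ belong to $W_j$. This is why the reserve was placed at the endpoint of smaller degree.

A row with $X\cap W_j=\emptyset$ is zero on class $j$. Classify the other rows by $X\cap W_j$. This gives at most $2|W_j|$ chains. Consider one, with smallest member $X^-$ and largest member $X^+$.

Column $i$ of class $j$ can vary along this chain only if its members separate $v_i$ from $w_i$, and $D_i\subseteq X^+\setminus X^-$. If $v_i$ is inside these sets, then $X^-$ isolates $i$. If $w_i$ is inside, then $X^+$ isolates $i$. Each varying column thus contributes $\eta_i>L/2^{j+1}$ to $\eta(X^-)+\eta(X^+)$. By Claim 3.4, at most $4\alpha\rho\,2^j/L$ columns vary.

The constant columns together have rank at most one. Since the class is nonempty, $2^{j+1}>\Lambda\ge L$. The rows of the chain therefore have rank at most
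$$1+\frac{4\alpha\rho\,2^j}L\le\frac{6\alpha\rho\,2^j}L$$
on class $j$. Summing over chains and classes, the total rank is at most
$$\frac{12\alpha\rho}L\sum_j2^j|W_j|\le\frac{12\alpha\rho}L\sum_{v\in W}2d(v)\le\frac{48\alpha\rho\,m}L=\frac m{1000}.\qquad\square$$

Call a pair *open* if (Q1) is strict for both of its forks.

**CLAIM 3.6.** *There are at most $2m/1000$ open pairs.*

PROOF. At a vertex of $Q$, the tight constraints among (Q2), (Q3) and (Q4) have full column rank on the variables of the open pairs. There are at most $5n+1$ equations in (Q2).

For (Q3), apply Lemma 2.1 to the weights $y$ after contracting the regions. All four fractional edges of an open pair have positive weight. Hence, on the open variables, the tight rows are spanned by those of a laminar family of coarse sets. Such a row is determined by the vertices of $W$ and the regions that the set contains. There are at most $3n$ of these objects, so the family gives at most $6n$ distinct nonzero rows.

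By Claim 3.5 and (3), the total rank is at most $11n+1+m/1000\le2m/1000$. $\square$

PROOF OF LEMMA 2.2. The first two assertions were proved in Section 2.3. Take the vector $z$ given by a vertex of $Q$. Property 1 is Claim 3.2.

A vertex $v\in W$ equals $v_i$ for at most $d(v)$ forks, so its edges receive total reserve at most $L$. Together with (Q2), this gives $z(\delta(v))\le x(\delta(v))+L$. Since $y(E)=x(E)$, inequality (3) also gives
$$z(E)\le x(E)+Ln\le x(E)+m/1000.$$
This is Property 2.

By Lemma 3.1 and Claim 3.6, at least $3m/1000$ pairs are not open. Each has a fork with $s_i=-\frac12$ or $s_i=\frac12-\eta_i$. In the first case $z_{e'_i}=1$, and in the second $z_{e_i}=1$. This is Property 3.

Finally, (Q2) gives $c\cdot z-c\cdot x=\sum_i\eta_ic_{e_i}$. Property 4 follows from $\eta_i<L/\Lambda$ and $x_{e_i}=\frac12$. $\square$

This completes the proofs of Theorems 1.1 and 1.2.

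**Integrality Gap Examples.** Both examples adapt the one in [10]. Only two vertices, $u_1$ and $u_2$, have nontrivial degree bounds.

*Dependence on $\rho$.* Let $\kappa$ be odd and let $q\ge2$ be even. Join each of $q$ further vertices to each of $u_1,u_2$ by $\kappa$ parallel edges. Each further vertex requires $\kappa$ paths to $u_1$, and $u_1,u_2$ require $q\kappa/2$ paths. Thus $h=1$ and $\rho=q/2$. The vector $x\equiv\frac12$ is feasible with degree bounds $q\kappa/2$.

Suppose a Steiner network uses $a_i$ and $b_i$ edges from the $i$th further vertex to $u_1$ and $u_2$ respectively. Since $a_i+b_i\ge\kappa$, we have $\max(a_i,b_i)\ge(\kappa+1)/2$. Also, $\sum_i\min(a_i,b_i)\ge q\kappa/2$. The degrees of $u_1$ and $u_2$ therefore sum to at least $q\kappa+q/2$, and one bound is exceeded by at least $\rho/2$.

*Dependence on $h$.* Let $q\equiv2\pmod4$ and $k=3q/2$. Take $q$ triangles with $(k-1)/2$ parallel edges on each side, and join every triangle vertex to $u_1$ and to $u_2$. Require $k$ paths between any two vertices of the same triangle, and between $u_1$ and $u_2$. With $\kappa=k$ we have $\rho=1$ and $h=q+1$. Value 1 on the triangle edges and $\frac12$ elsewhere is feasible with degree bounds $k$.

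In a Steiner network, every triangle vertex needs an edge to $u_1$ or $u_2$. If the $i$th triangle sends $a_i$ and $b_i$ edges to them, then $\max(a_i,b_i)\ge2$. Also, $\sum_i\min(a_i,b_i)\ge k$. The two degrees sum to at least $k+2q$, so one bound is exceeded by at least $(h-1)/4$.

## Concluding Remarks

For the natural relaxation, a large additive error requires either widely differing requirements or many separate groups of terminals, up to a logarithmic factor. We do not know whether the factor $\log t$ can be removed, or whether the purely additive guarantee of Theorem 1.1 can be achieved at constant cost. The examples above limit only (LP), so a stronger relaxation might also reduce the dependence on $\rho$ and $h$.
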